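\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\bA}{\bm{A}}
\newcommand{\hb}{h_{\mr{b}}}
\allowdisplaybreaks

\begin{document}

\title{Variable-Length Feedback Codes with Bounded Redundancy for Partially Matched Sources and Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of $k$ letters of a finite memoryless source over a discrete memoryless channel of positive capacity, using variable-length feedback (VLF) codes under an average distortion constraint. Kostina, Polyanskiy, and Verd\'u (2017) show that the redundancy over the Shannon limit is $O(\log k)$. A logarithmic term is unavoidable in lossy compression of bits and, by a recent converse of Yavas (2026), under a block-error constraint. We show that it can disappear over a noisy channel. Call the source partially matched to the channel if an uncoded transmission attains capacity and is a degraded version of the optimal test channel. If all transition probabilities are positive, and partial matching holds around a distortion level near which the rate-distortion function is smooth and strictly convex, then the redundancy is $O(1)$. In particular, $k$ equiprobable bits can be sent over a binary symmetric channel with crossover probability $p$, at any fixed bit error rate in $(0,p]$, within a constant number of channel uses of the Shannon limit. For the same source, the redundancy over a noiseless or erasure channel is $\frac12\log k+O(1)$. Without matching, for Hamming distortion and positive transition probabilities, we show that the coefficient of $\log k$ tends to zero with the distortion level. The encoder lets the channel noise rerank a source codebook until one codeword becomes unusually good, and then preserves this advantage by altering a few channel inputs. A converse shows that, for equiprobable bits and positive transition probabilities, every code with bounded redundancy must leave at least on the order of $\sqrt k$ inputs unknown to the receiver.
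\end{abstract}

\section{Introduction}\label{sec:intro}

In a variable-length feedback (VLF) code, the transmitter sees the past channel outputs and the receiver decides when to stop. Burnashev~\cite{Burnashev} finds the error exponent of these codes over a discrete memoryless channel (DMC), and Polyanskiy \emph{et al.}~\cite{PPV} show that they approach the $\epsilon$-capacity with at most a logarithmic loss. Let $C>0$ be the capacity, and suppose that the largest Kullback--Leibler (KL) divergence $C_1$ between two conditional output distributions is finite. Matching an achievability bound of Yavas and Tan~\cite{YavasTan}, Yavas~\cite{Yavas} proves that the largest message set for average decoding time $N$ and block error probability $\epsilon\in(0,1)$ satisfies
\begin{align}
\log M^*(N,\epsilon)=\frac{NC}{1-\epsilon}-\frac{C}{C_1}\log N+o(\log N). \label{eq:yavas}
\end{align}
He also shows that codes attaining \eqref{eq:yavas} must spend a logarithmic number of channel uses confirming a tentative decision. It is natural to ask whether a logarithmic loss is inherent in communication with feedback or belongs to the block-error criterion.

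The classical alternative is the bit error rate or, more generally, an average distortion~\cite{Shannon}. Let $N^*(k,d)$ be the least expected decoding time with which $k$ source letters can be reproduced at average distortion $d$. With $R(d)$ the rate-distortion function, define the \emph{redundancy}
\begin{align}
\Delta^*(k,d)\triangleq C\,N^*(k,d)-kR(d). \label{eq:redundancy}
\end{align}
Kostina \emph{et al.}~\cite[Th.~4 and Eq.~(70)]{KPV} prove that
\begin{align}
0\leq\Delta^*(k,d)\leq O(\log k). \label{eq:kpv}
\end{align}

There are two reasons to expect that the upper bound in \eqref{eq:kpv} has the correct order. First, lossy compression alone has redundancy $\frac12\log k+o(\log k)$ under standard regularity conditions~\cite{Pilc,ZYW}; see~\cite{SriramuWagner,Fan} for recent work on this term and its counterpart in channel synthesis. Second, a wrongly decoded compressor index typically damages a constant fraction of the letters. Sending the index with error probability $\frac1k$ costs a further $\frac{C}{C_1}\log k+o(\log k)$ nats~\cite[Cor.~1]{Yavas}.

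The redundancy is zero for exactly matched pairs, for which uncoded transmission or a simple feedback rule is optimal~\cite{GRV,GastparRimoldi}. For equiprobable bits over a binary symmetric channel (BSC) with crossover probability $p$, uncoded transmission is optimal at the single point $d=p$. For $d<p$, fixed-length codes without feedback miss the Shannon limit by $\Omega(\sqrt k)$ bit errors~\cite{KOP}. To the best of our knowledge, the order of $\Delta^*(k,d)$ has not been determined for any $d\in(0,p)$, and no bit-error code over the BSC has been shown to improve on the $\frac12\log k$ term of a noiseless channel in this range.

\subsection{Main Contributions}

Our main result is that the redundancy is bounded whenever $C_1<\infty$ and the source is \emph{partially} matched to the channel around the target distortion (Theorem~\ref{thm:main}). Partial matching asks that an uncoded transmission attain capacity and be a degraded version of the optimal test channel. Unlike exact matching, it holds on whole intervals of distortion levels. For equiprobable bits over a BSC, we obtain
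\begin{align}
N^*(k,d)=k\,\frac{\log2-\hb(d)}{\log2-\hb(p)}+O(1),\qquad 0<d\leq p<\tfrac12, \label{eq:bsc}
\end{align}
where $\hb$ is the binary entropy function. At all sufficiently small bit error rates, the redundancy is likewise bounded over every channel with $C_1<\infty$ that has a dyadic capacity-achieving input distribution. This class includes all binary-input symmetric DMCs with $C_1<\infty$.

The result cannot be obtained by making the channel act as a bit pipe. For equiprobable bits, we show that $\Delta^*(k,d)=\frac12\log k+O(1)$ over the noiseless channel and the binary erasure channel (BEC) (Corollary~\ref{cor:converse}). In the range of \eqref{eq:bsc}, a BSC therefore needs fewer channel uses than a BEC of the same capacity, by a margin that grows without bound. More generally, under a non-degeneracy condition on the source, any code whose channel input can be recovered by the receiver with probability tending to one loses at least $(\frac12-o(1))\log k$ (Theorem~\ref{thm:converse}). This complements the structure theorem in~\cite{Yavas}. Optimal block-error codes must confirm the message, whereas codes with bounded redundancy must leave part of their own input undetermined.

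We also treat pairs that are not partially matched (Theorem~\ref{thm:general}). For a smooth and strictly convex rate-distortion function, the redundancy is at most $\frac12\log k+O(1)$ over every DMC, so the confirmation term can be avoided. For every finite source under Hamming distortion and every DMC with $C_1<\infty$, the coefficient of $\log k$ is $O(1/\log\frac1d)$ as $d\to0$. We do not determine the exact coefficient in this generality.

The construction rests on the following observation. Give each source codeword a score equal to its prior weight times its likelihood ratio for the observed source block. The scores sum to about one, but the largest is only of order $1/\sqrt k$, which explains the term $\frac12\log k$. We let each codeword also name $\Theta(\sqrt k)$ channel uses at which another, useful transmission would be altered. While that transmission proceeds unaltered, the noise multiplies the scores by random likelihood ratios. Through feedback, the encoder thus gets $\Theta(\sqrt k)$ looks at the codebook, and in one of them some score is of order one. From then on, the encoder makes the alterations named by that codeword, which freezes its score.

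Several ingredients come from earlier work. Selection from a weighted random codebook is standard in channel simulation~\cite{Harsha,LiElGamalSFRL}. Uncoded transmission followed by a digital refinement is studied in~\cite{SVZ}. The sparse patterns are modeled on pulse-position signaling for covert communication~\cite{BlochGuha}. The last phase is Horstein's scheme~\cite{Horstein} with the random shifts of~\cite{LiElGamalPM,ShayevitzFeder}. Its analysis uses a contraction of posterior odds in the spirit of~\cite{BZ} and a telescoping bound similar to that in~\cite[Lem.~6]{Yavas}. The new element is the use of channel noise for codeword selection in Lemma~\ref{lem:select}(b).

\subsection{Paper Organization}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model, and Section~\ref{sec:main} presents the results. Section~\ref{sec:support} builds the components of the codes. Sections~\ref{sec:proof-main}--\ref{sec:proof-converse} prove the three theorems, and Section~\ref{sec:conclusion} lists what remains open. Two auxiliary proofs appear in the appendices.

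\section{Notation and Definitions}\label{sec:notation}

Logarithms are natural, $[n]\triangleq\{1,\ldots,n\}$, and all source and channel alphabets are finite. We write $H$ for entropy and $D(\cdot\|\cdot)$ for KL divergence.

The DMC has input alphabet $\mc X$, output alphabet $\mc Y$, and conditional output distributions $P_x\triangleq P_{Y|X=x}$. We assume throughout that $C>0$ and that every output is reachable. Let $P_X^*$ be a capacity-achieving input distribution and $P_Y^*$ its output distribution. By~\cite[Th.~4.5.1]{Gallager},
\begin{align}
D(P_x\|P_Y^*)\leq C,\quad\text{with equality if }P_X^*(x)>0. \label{eq:kkt}
\end{align}
The information density is $\imath(x;y)\triangleq\log\frac{P_x(y)}{P_Y^*(y)}$, extended to sequences by summation. The condition $C_1\triangleq\max_{x,x'}D(P_x\|P_{x'})<\infty$ holds exactly when all transition probabilities are positive. In that case, we set
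\begin{align}
b\triangleq\max_{x,x',y}\log\frac{P_x(y)}{P_{x'}(y)}<\infty.
\end{align}
The channel is \emph{singular} if, for each $y$, all positive values of $P_x(y)$ are equal. The noiseless channel and the BEC are singular.

The source letters are i.i.d.\ with a distribution $P_S$ of full support on $\mc S$. The distortion measure $\ms d\colon\mc S\times\mc Z\to[0,\ms d_{\max}]$ is extended to sequences by summation. Let $d_{\min}\triangleq\E{\min_z\ms d(S,z)}$. We fix an interval $\mc I=[d_1,d_2]$, with $d_{\min}<d_1<d_2$, such that
\begin{align}
R\text{ is positive, continuously differentiable, and strictly convex on }\mc I. \label{eq:standing}
\end{align}
For each $d\in\mc I$, let $\lambda_d\triangleq-R'(d)$ and fix an optimal test channel $P_{Z|S}$, with output distribution $P_Z$. Define
\begin{align}
f(s,z)\triangleq\frac{\exp\{-\lambda_d\ms d(s,z)\}}{\sum_{z'}P_Z(z')\exp\{-\lambda_d\ms d(s,z')\}},
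\end{align}
and extend $f$ to sequences by multiplication. The optimality conditions for the test channel~\cite[Sec.~2.5]{Berger} state that
\begin{align}
P_{Z|S}(z|s)=P_Z(z)f(s,z),\qquad \sum_sP_S(s)f(s,z)\leq1\quad\text{for every }z\in\mc Z. \label{eq:rd-kkt}
\end{align}
In particular, $\E{\log f(S,Z)}=R(d)$. Hence, every reproduction $\widehat Z^k$ of $S^k$ satisfies
\begin{align}
\E{\log f(S^k,\widehat Z^k)}=kR(d)-\lambda_d\left(\E{\ms d(S^k,\widehat Z^k)}-kd\right). \label{eq:lagrange}
\end{align}
We also define the conditional variance
\begin{align}
V(d)\triangleq\E{\operatorname{Var}\left[\log f(S,Z)\mid Z\right]}.
\end{align}

On $\mc I$, the quantity $|\log f|\leq\lambda_{d_1}\ms d_{\max}$ is uniformly bounded and $R(d)\geq R(d_2)>0$. The letter $K$ denotes a positive constant that may change between occurrences. Such constants and all asymptotic remainders in the achievability proofs are uniform over $d\in\mc I$.

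\section{Problem Formulation}\label{sec:problem}

We use the average-distortion model of~\cite[Sec.~III]{KPV}.

\begin{definition}[VLF code]
A $(k,N,d)$-VLF code comprises the following.
\begin{enumerate}
\item Common randomness $U$, independent of $S^k$ and known to both terminals.
\item Encoders that produce the channel inputs $X_t=\ms f_t(U,S^k,Y^{t-1})$.
\item A stopping time $\tau$ of the filtration $\sigma(U,Y^t)$, with $\E\tau\leq N$.
\item A reproduction $\widehat Z^k=\ms g_\tau(U,Y^\tau)$, with $\E{\ms d(S^k,\widehat Z^k)}\leq kd$.
\end{enumerate}
\end{definition}

The fundamental limit $N^*(k,d)$ is the infimum of all $N$ for which such a code exists. Private randomness at the encoder is covered, since it can be placed in $U$ and ignored by the decoder. We do not restrict the alphabet of $U$. The Carath\'eodory argument in~\cite[Th.~19]{PPV} reduces it to three points.

\section{Main Results}\label{sec:main}

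\subsection{Bounded Redundancy for Partially Matched Pairs}

\begin{definition}[Partial matching]\label{def:match}
The source is \emph{partially matched} to the channel on $\mc I$ if there are an integer $n_*$ and a map $\phi\colon\mc S^{n_*}\to\mc X$ with the following two properties.
\begin{enumerate}
\item The distribution of $\phi(S^{n_*})$ achieves capacity.
\item For every $d\in\mc I$, there is a transition kernel $P_{Y|Z}$ from $\mc Z^{n_*}$ to $\mc Y$ such that
\begin{align}
P_{\phi(s)}(y)=\sum_{z\in\mc Z^{n_*}}P_{Z|S}^{\otimes n_*}(z|s)\,P_{Y|Z}(y|z),\qquad s\in\mc S^{n_*},\ y\in\mc Y. \label{eq:match}
\end{align}
\end{enumerate}
\end{definition}

The second property says that the uncoded transmission reveals nothing that the optimal reproduction would not reveal. It may reveal much less.

\begin{theorem}\label{thm:main}
Consider a DMC with $C>0$ and $C_1<\infty$, and a source that satisfies \eqref{eq:standing} and is partially matched to the channel on $\mc I$. For every $d\in(d_1,d_2)$, as $k\to\infty$,
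\begin{align}
C\,N^*(k,d)=kR(d)+O(1).
\end{align}
\end{theorem}

\begin{IEEEproof}
See Section~\ref{sec:proof-main}.
\end{IEEEproof}

\begin{corollary}\label{cor:hamming}
Consider Hamming distortion with $\mc Z=\mc S$ and $|\mc S|\geq2$, and a DMC with $C>0$ and $C_1<\infty$.
\begin{enumerate}
\item Suppose that some function of finitely many source letters has a capacity-achieving distribution. Then there is $d_0>0$ such that $\Delta^*(k,d)=O(1)$ for every $d\in(0,d_0)$. For equiprobable bits, this covers every capacity-achieving distribution whose probabilities are dyadic rationals.
\item For equiprobable bits and a binary-input channel whose capacity is achieved by the uniform input, one can take
\begin{align}
d_0=\min_{x,y}\frac{P_x(y)}{P_0(y)+P_1(y)}.
\end{align}
\item For equiprobable bits over the BSC, \eqref{eq:bsc} holds.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For all sufficiently small $d$, we have~\cite{Erokhin}
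\begin{align}
R(d)=H(S)-\hb(d)-d\log(|\mc S|-1), \label{eq:erokhin}
\end{align}
and the optimal $P_{S|Z}$ is the symmetric channel with error probability $d$. Thus, \eqref{eq:standing} holds on every compact interval of such levels, and $P_{Z|S}$ tends to the identity matrix as $d\to0$. For small $d$, the linear system \eqref{eq:match} therefore has a unique solution. Its rows sum to one, and its entries tend to the positive numbers $P_{\phi(z)}(y)$. This proves part 1.

In part 2, take $n_*=1$ and let $\phi$ be the identity. The solution
\begin{align}
P_{Y|Z}(y|z)=\frac{(1-d)P_z(y)-dP_{1-z}(y)}{1-2d}
\end{align}
is non-negative for $d\leq d_0$. For the BSC, $d_0=p$, and uncoded transmission handles $d=p$.
\end{IEEEproof}

\subsection{Sources and Channels Without Matching}

\begin{theorem}\label{thm:general}
Consider a source that satisfies \eqref{eq:standing}, a level $d\in(d_1,d_2)$, and a DMC with $C>0$.

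\smallskip\noindent\emph{(a)} We have $\Delta^*(k,d)\leq\frac12\log k+O(1)$.

\smallskip\noindent\emph{(b)} If $C_1<\infty$, there is a constant $\kappa_1$, depending only on the channel, with the following property. If $\gamma>1$ and $R(d')\geq5\gamma V(d')\log|\mc X|$ for every $d'\in\mc I$, then
\begin{align}
\Delta^*(k,d)\leq\frac{\kappa_1}{\log\gamma}\log k+O(\log\log k).
\end{align}
\end{theorem}

\begin{IEEEproof}
See Section~\ref{sec:proof-general}.
\end{IEEEproof}

Under Hamming distortion, the backward channel described after \eqref{eq:erokhin} gives $V(d)=O(d\log^2d)$, while $R(d)\to H(S)$ as $d\to0$. For small $d$, part (b) applies with $\mc I=[\frac d2,2d]$ and $\gamma=d^{-1/2}$. Hence, for every finite source with $|\mc S|\geq2$ and every DMC with $C>0$ and $C_1<\infty$,
\begin{align}
\limsup_{k\to\infty}\frac{\Delta^*(k,d)}{\log k}=O\left(\frac{1}{\log\frac1d}\right),\qquad d\to0.
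\end{align}

\subsection{A Converse and the Structure of Optimal Codes}

For a given code, let $\Lambda\triangleq\sum_{t=1}^{\tau}\imath(X_t;Y_t)$. The next theorem shows that a small redundancy requires the receiver to be uncertain about $\Lambda$.

\begin{theorem}\label{thm:converse}
Fix $d\in\mc I$, and suppose that $s\mapsto f(s,z)$ is non-constant for every $z\in\mc Z$. There is a constant $K$ such that every $(k,N,d)$-VLF code over a DMC with $C>0$ satisfies
\begin{align}
CN-kR(d)\geq\Prob{|\Lambda-\widehat\Lambda|\leq a}\log\frac{\sqrt k}{1+a}-K \label{eq:converse}
\end{align}
for every $a\geq0$ and every real function $\widehat\Lambda$ of $(U,Y^\tau)$.
\end{theorem}

\begin{IEEEproof}
See Section~\ref{sec:proof-converse}.
\end{IEEEproof}

The assumption holds for equiprobable bits at every $d\in(0,\frac12)$, and for every source under Hamming distortion at small $d$.

\begin{corollary}\label{cor:converse}
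Under the assumptions of Theorem~\ref{thm:converse}, the following statements hold for $d\in(d_1,d_2)$.
\begin{enumerate}
\item Over every singular channel, $\Delta^*(k,d)=\frac12\log k+O(1)$.
\item If the receiver can recover $X^\tau$ with probability at least $1-\epsilon$, then $CN-kR(d)\geq\frac{1-\epsilon}{2}\log k-K$.
\item Suppose that $C_1<\infty$ and that a sequence of codes has bounded $CN-kR(d)$. If $n_k=o(\sqrt k)$, then the probability that any receiver estimate of $X^\tau$ is wrong in at most $n_k$ positions tends to zero.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Over a singular channel, $\Lambda$ is a function of $Y^\tau$. Take $a=0$ in \eqref{eq:converse} and apply Theorem~\ref{thm:general}(a). For parts 2 and 3, compute $\widehat\Lambda$ from the estimated input, and take $a=0$ and $a=bn_k$, respectively.
\end{IEEEproof}

Part 2 covers separated schemes, in which a compressor index is sent by a VLF channel code with error probability $\epsilon$.

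\section{Supporting Results for Achievability}\label{sec:support}

Each of our codes has a fixed-length phase, during which the encoder chooses a reproduction, and a variable-length phase, which tells the decoder what was chosen. We describe the choice first.

\subsection{Selecting a Codeword with the Help of Noise}

Fix an integer $B\geq2$. A \emph{target of scale $B$} consists of the following objects.
\begin{itemize}
\item A finite set $\mc V$ of \emph{marks}, a distribution $\mu$ on $\mc V$, and a function $h\colon\mc V\to[2B^{3/2},B^3]$. These are deterministic.
\item A random function $F\colon\mc V\to[e^{-B^3},\infty)$, known to the encoder, such that $\sum_v\mu(v)F(v)=1$.
\end{itemize}
The basic example is $\mu=P_Z^{\otimes n}$ and $F(v)=f(S^n,v)$. The \emph{spread} of the target is
\begin{align}
\Sigma\triangleq\E{\sum_v\mu(v)F(v)\exp\left\{\frac{|\log F(v)-h(v)|}{B}\right\}}\geq1.
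\end{align}

The \emph{codebook} of the target is generated from fresh common randomness. For integers $j$, let
\begin{align}
\nu(j,v)\triangleq\frac{\mu(v)}{8B}\,e^{-|j-h(v)|/B}\,1\{|j-h(v)|\leq B^{3/2}\},\qquad \nu(j)\triangleq\sum_v\nu(j,v). \label{eq:nu}
\end{align}
The codebook has $\lceil e^j\nu(j)\rceil$ entries of \emph{level} $j$. An entry $m$ of level $j$ has weight $w_m=e^{-j}$, a mark $v_m$ drawn from $\nu(j,\cdot)/\nu(j)$, and a \emph{pattern} $c_m=(c_{m,1},\ldots,c_{m,B})$ drawn uniformly from $[B]^B$. All draws are independent. Every level is at least $\min_vh(v)-B^{3/2}\geq B^{3/2}$. Since $\sum_j\nu(j)\leq\frac{2(1+B)}{8B}\leq\frac12$, we have $\sum_mw_m\leq1$. The expected number of entries with level $j$ and mark $v$ is at least $e^j\nu(j,v)$.

We divide $B^2$ channel uses into $B$ rounds of length $B$, and write $(r,i)$ for position $i$ of round $r$. A \emph{carrier} is a pair $\bA=(A,A')$ of arrays indexed by $[B]^2$, whose $2B^2$ symbols are i.i.d.\ with distribution $P_X^*$. For a pattern $c$, let $\bA[c]$ be the input sequence that equals $A'$ at the positions $(r,c_r)$, $r\in[B]$, and equals $A$ elsewhere.

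\begin{lemma}\label{lem:select}
There are constants $\kappa$ and $B_{\min}$, depending only on the channel, such that the following statements hold for every target of scale $B\geq B_{\min}$.

\smallskip\noindent\emph{(a)} Without using the channel, the encoder can choose an entry $M$ such that
\begin{align}
\E{\log\left(w_MF(v_M)\right)}\geq-\log B-\kappa\Sigma.
\end{align}

\noindent\emph{(b)} Suppose that $C_1<\infty$ and that the encoder holds a carrier independent of $F$. In $B^2$ channel uses with feedback and with output $Y$, the encoder can choose an entry $M$ such that
\begin{align}
\E{\log\left(w_MF(v_M)\right)+\imath(\bA[c_M];Y)}\geq CB^2-\kappa\Sigma. \label{eq:select}
\end{align}
Outside the $B$ positions named by $c_M$, it transmits $A$.
\end{lemma}

\begin{IEEEproof}
In this proof, constants depend only on the channel, and $B$ is large in terms of these constants. Let $Q\triangleq\lfloor B^{1/4}\rfloor$. In each part, we define a loss $L\leq4B^3$ and show that
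\begin{align}
\Prob{L>q}\leq K\Sigma q^2e^{-q}+Be^{-B/K},\qquad q\in[Q]. \label{eq:tail}
\end{align}
This bound implies
\begin{align}
\E L\leq1+\sum_{q=1}^{Q-1}\Prob{L>q}+4B^3\,\Prob{L>Q}\leq\kappa\Sigma.
\end{align}

Define
\begin{align}
\xi\triangleq\log\left(2\sum_v\mu(v)F(v)e^{|\log F(v)-h(v)|/B}\right),\qquad \mc V_\xi\triangleq\{v:|\log F(v)-h(v)|\leq\xi B\}.
\end{align}
Then $\E{e^\xi}=2\Sigma$, and Markov's inequality gives
\begin{align}
\sum_{v\in\mc V_\xi}\mu(v)F(v)\geq\frac12,\qquad \Prob{\xi>q}\leq2\Sigma e^{-q}. \label{eq:half}
\end{align}
To prove \eqref{eq:tail}, we may therefore work on the event $\{\xi\leq q\}$. On this event, for any constant $b'$, we have $(\xi+b')B\leq B^{3/2}$. Hence, \eqref{eq:nu} gives
\begin{align}
\nu(j,v)\geq\frac{\mu(v)e^{-\xi-b'}}{8B}\qquad\text{if }v\in\mc V_\xi\text{ and }|j-\log F(v)|\leq b'B. \label{eq:nu-lower}
\end{align}
We also use the fact that, if independent entries have some property with probabilities summing to $x$, then the probability that none has it is at most $e^{-x}$.

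\emph{Part (a).} Let $M$ maximize $w_mF(v_m)$, and set $L=-\log(Bw_MF(v_M))$. The ranges of $h$ and $F$ give $L\leq4B^3$. If some entry has a mark $v\in\mc V_\xi$ and level $\lfloor\log F(v)+\log B+q\rfloor$, then $L\leq q$. By \eqref{eq:half} and \eqref{eq:nu-lower} with $b'=1$, the expected number of such entries given $F$ is at least $e^{q-\xi}/K$. The conditional probability that there is none is thus at most $Ke^{\xi-q}$. Averaging over $F$ proves \eqref{eq:tail}.

\emph{Part (b), the encoder.} Realize the channel by drawing, at each position, one output for the symbol of $A$ and one for the symbol of $A'$, and revealing the one that the encoder selects. Let $Y^\circ$ be the array of outputs drawn for $A$, and define
\begin{align}
\ell_{r,i}\triangleq\frac{P_{A'_{r,i}}(Y^\circ_{r,i})}{P_{A_{r,i}}(Y^\circ_{r,i})}\in[e^{-b},e^b].
\end{align}
These variables are i.i.d.\ and independent of $F$ and of the codebook. They satisfy
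\begin{align}
\E{\ell_{r,i}}=1,\qquad \E{\ell_{r,i}\log\ell_{r,i}}=\E{D(P_{A'_{r,i}}\|P_{A_{r,i}})}\geq C, \label{eq:ell}
\end{align}
where the inequality follows from convexity of the divergence in its second argument. For $0\leq r\leq B$, define
\begin{align}
\Pi_r(c)\triangleq\prod_{r'=1}^r\ell_{r',c_{r'}},\qquad \omega_r(m)\triangleq w_mF(v_m)\Pi_r(c_m).
\end{align}
We call $\omega_r(m)$ the score of $m$ after round $r$.

Split an initial segment of the rounds into consecutive windows numbered $1,\ldots,Q$, where window $q$ has $n_q\triangleq\lfloor B/(2q^2)\rfloor$ rounds. These windows fit into $B$ rounds, and $n_q\geq B/(4q^2)\geq\sqrt B/4$. The encoder starts by transmitting $A$, so feedback lets it compute all scores. It \emph{locks} after the first round $r_*$ that lies in some window $q$ and satisfies $\max_m\omega_{r_*}(m)\geq e^{-q}$. It then chooses a maximizing entry $M$ and transmits $\bA[c_M]$ in the remaining rounds. If it never locks, we set $r_*=B$ and let $M$ be the first entry.

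Let $X$ be the transmitted sequence. It equals $A$ through round $r_*$ and $\bA[c_M]$ afterward. Therefore,
\begin{align}
\imath(\bA[c_M];Y)=\imath(X;Y)+\log\Pi_{r_*}(c_M).
\end{align}
All inputs lie in the support of $P_X^*$, so $\E{\imath(X;Y)}=CB^2$ by \eqref{eq:kkt}. The left-hand side of \eqref{eq:select} thus equals $CB^2-\E L$, where $L\triangleq-\log\omega_{r_*}(M)\leq4B^3$. If the encoder locks by the end of window $q$, then $L\leq q$.

\emph{Part (b), fluctuations of the noise.} Let
\begin{align}
\bar\ell_r\triangleq\frac1B\sum_{i=1}^B\ell_{r,i},\qquad G_r\triangleq\prod_{r'=1}^r\bar\ell_{r'},\qquad G\triangleq\min_{0\leq r\leq B}G_r.
\end{align}
The identity $\frac1x=1-(x-1)+\frac{(x-1)^2}{x}$ gives $1\leq\E{1/\bar\ell_r}\leq1+\frac KB$. Thus, $1/G_r$ is a submartingale with $\E{1/G_B}\leq K$. Doob's maximal inequality yields $\Prob{G\leq x}\leq Kx$, and hence
\begin{align}
\E{e^{-tG}}\leq\frac Kt,\qquad t>0. \label{eq:laplace}
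\end{align}
Let $\mc G$ be the event that $\frac1B\sum_i\ell_{r,i}\log\ell_{r,i}\geq\frac C2$ in every round. By \eqref{eq:ell} and Hoeffding's inequality, $\Prob{\mc G^{\mr c}}\leq Be^{-B/K}$.

\emph{Part (b), counting crossings.} Condition on $F$ and on all the $\ell_{r,i}$, and assume that $\mc G$ holds and $\xi\leq q$. Let window $q$ consist of the rounds $r_0+1,\ldots,r_1$. An entry \emph{crosses} if its score is below $e^{-q}$ after round $r_0$ and is at least $e^{-q}$ after some round of the window. If any entry crosses, the encoder locks by the end of the window.

Let $\widetilde{\mathbb P}$ be the law of a pattern with independent coordinates and $\widetilde{\mathbb P}[c_r=i]=\ell_{r,i}/(B\bar\ell_r)$. On the first $r$ coordinates, the uniform law has density $G_r/\Pi_r(c)$ with respect to $\widetilde{\mathbb P}$. Consider an entry with level $j$ and mark $v$. In the round $r$ of the window in which it first crosses, its score is at most $e^{b-q}$, so $\Pi_r(c)\leq e^{j+b-q}/F(v)$. Summing over this round shows that its probability of crossing is at least
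\begin{align}
G\,F(v)\,e^{q-b-j}\;\widetilde{\mathbb P}\left[x_0<j\leq x_1\right],\qquad x_i\triangleq\log F(v)+\log\Pi_{r_i}(c)+q. \label{eq:cross}
\end{align}
Here we used that $x_0<j\leq x_1$ implies a crossing.

The interval $(x_0,x_1]$ contains at least $x_1-x_0-1$ integers, and each lies within $(b+1)B$ of $\log F(v)$. Moreover, on $\mc G$,
\begin{align}
\widetilde{\mathbb E}[x_1-x_0]-1=\sum_{r=r_0+1}^{r_1}\frac{\sum_i\ell_{r,i}\log\ell_{r,i}}{B\bar\ell_r}-1\geq\frac{Ce^{-b}n_q}{2}-1\geq\frac{B}{Kq^2}. \label{eq:drift}
\end{align}
Multiply \eqref{eq:cross} by $e^j\nu(j,v)$ and sum over $j$ and $v\in\mc V_\xi$. By \eqref{eq:half}, \eqref{eq:nu-lower}, and \eqref{eq:drift}, the expected number of crossing entries is at least
\begin{align}
Ge^{q-b}\cdot\frac12\cdot\frac{e^{-\xi-b-1}}{8B}\cdot\frac{B}{Kq^2}\geq\frac{Ge^{q-\xi}}{Kq^2}.
\end{align}
The cancellation of $B$ in this expression is what removes the logarithm of part (a).

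The entries are conditionally independent, and $G$ is independent of $F$. Hence, \eqref{eq:laplace} bounds the probability that $\mc G$ holds, $\xi\leq q$, and no entry crosses by $Kq^2e^{-q}\,\E{e^\xi}$. This proves \eqref{eq:tail}.
\end{IEEEproof}

\subsection{Using One Index as the Carrier for the Next}

A carrier must convey useful information, since otherwise its $B^2$ channel uses would be wasted. A previously selected index can serve this purpose.

\begin{lemma}\label{lem:chain}
Suppose that $C_1<\infty$ and that the encoder has chosen an entry $M_0$ of a codebook, numbered $0$. For $i\in[n]$, consider a target of scale $B_i\geq B_{\min}$ and spread $\Sigma_i$, whose function $F_i$ may depend on the source and on earlier stages. Suppose that every level of codebook $i-1$ is at least $2B_i^2\log|\mc X|$.

Then, in $\sum_iB_i^2$ further channel uses, the encoder can choose entries $M_1,\ldots,M_n$ and form a finite-valued variable $W$ that determines $(M_0,\ldots,M_n)$, such that
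\begin{align}
C\sum_{i=1}^nB_i^2+H(W\mid T)\leq\E{\log\frac1{w_{M_0}}}+\sum_{i=1}^n\left(\E{\log F_i(v_{M_i})}+\kappa\Sigma_i+\log2\right). \label{eq:chain}
\end{align}
Here, $T$ is known to both terminals and includes all codebooks and all outputs so far.
\end{lemma}

\begin{IEEEproof}
Consider stage $i$. Assign disjoint arcs of the circle $\mathbb R/\mathbb Z$ to the entries of codebook $i-1$, with lengths equal to their weights. Let $\psi_i$ map the circle to carriers of scale $B_i$, so that each carrier $\bm a$ occupies one arc whose length is its probability $P^*(\bm a)$ under the i.i.d.\ law. The encoder privately draws $\Theta_i$ uniformly from the arc of $M_{i-1}$ and sets $\bA_i=\psi_i(\Theta_i+U_i)$, where $U_i$ is a fresh uniform shift known to both terminals. Then $\bA_i$ has the i.i.d.\ law and is independent of $F_i$. We apply Lemma~\ref{lem:select}(b) to obtain $M_i$ and an output block $Y_i$.

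Let $w_i(m,\bm a)$ be the length of the part of the arc of $m$ on which $\psi_i(\cdot+U_i)=\bm a$. Then
\begin{align}
\sum_mw_i(m,\bm a)\leq P^*(\bm a). \label{eq:pieces}
\end{align}
The map $\psi_i$ has at most $|\mc X|^{2B_i^2}$ breakpoints. By the assumption on the levels, the expected number that fall in the arc of $M_{i-1}$ is at most one. Jensen's inequality gives
\begin{align}
\E{\log\frac{w_{M_{i-1}}}{w_i(M_{i-1},\bA_i)}}=H(\bA_i\mid M_{i-1},U_i)\leq\log2. \label{eq:conversion}
\end{align}

Let $W=(M_0,\bA_1,M_1,\ldots,\bA_n,M_n)$, and let $T$ collect the codebooks, shifts, and outputs. To each possible value of $W$, assign the $T$-measurable weight
\begin{align}
\ms w\triangleq w_{m_n}\prod_{i=1}^nw_i(m_{i-1},\bm a_i)\exp\{\imath(\bm a_i[c_{m_i}];Y_i)\}.
\end{align}
For every pattern $c$ and output block $y$, we have $\sum_{\bm a}P^*(\bm a)\exp\{\imath(\bm a[c];y)\}=1$. Using this identity and \eqref{eq:pieces}, sum first over $(m_0,\bm a_1)$, then over $(m_1,\bm a_2)$, and so on. The weights $\ms w$ sum to at most one, so $H(W\mid T)\leq\E{-\log\ms w(W)}$. Substituting \eqref{eq:conversion} and \eqref{eq:select} proves \eqref{eq:chain}.
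\end{IEEEproof}

\subsection{Source Blocks and Guard Bits}

To avoid a confirmation phase, we end the description with $J$ \emph{guard bits} $\beta_1,\ldots,\beta_J$, where $\beta_j$ affects only $j$ letters. The guard bits carry source information, but an error in them is cheap.

\begin{lemma}\label{lem:block}
Let $B\to\infty$ with $n=\Theta(B^2)$ and $J^2=o(B)$. For large $B$, any block $\bm S$ of $n+\frac{J(J+1)}2$ source letters defines a target of scale $B$ with
\begin{align}
h\geq\frac{nR(d)}2,\qquad \Sigma\leq(2+o(1))\exp\left\{\frac{nV(d)}{2B^2}\right\}. \label{eq:block-spread}
\end{align}
Each mark $v$ and string $\beta\in\{0,1\}^J$ specify a reproduction $z(v,\beta)$ of the block, in which $\beta_j$ affects only $j$ letters. However the mark $\ms v$ is chosen, the encoder can choose $\beta$ so that
\begin{align}
\E{\log F(\ms v)}+J\log2\leq\E{\log f(\bm S,z(\ms v,\beta))}+K. \label{eq:block-score}
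\end{align}
If $J=0$, then \eqref{eq:block-score} holds with $K=0$.
\end{lemma}

\begin{IEEEproof}
Split the block into a main part $S^n$ and parts $\bm S_j$ of length $j$, $j\in[J]$. A mark consists of a word $z^n$ and two words $\bm z_j^0,\bm z_j^1$ of length $j$ for each $j$. Under $\mu$, all their letters are i.i.d.\ with distribution $P_Z$. The reproduction uses $z^n$ and the words $\bm z_j^{\beta_j}$. Define
\begin{align}
F(v)\triangleq f(S^n,z^n)\prod_{j=1}^J\frac{\max\{f(\bm S_j,\bm z_j^0),f(\bm S_j,\bm z_j^1)\}}{2\zeta_j},
\end{align}
where $\zeta_j\in[\frac12,1]$ is the function of $\bm S_j$ that gives the $j$th factor mean one under $\mu$. The encoder chooses each $\beta_j$ to attain the maximum.

Since $\max\{x,x'\}\geq x+x'-\sqrt{xx'}$,
\begin{align}
-\log\zeta_j\leq2(1-\zeta_j)\leq\left(\mathbb E_\mu\sqrt{f(\bm S_j,\bm z_j^0)}\right)^2\leq\mathbb E_\mu\sqrt{f(\bm S_j,\bm z_j^0)}.
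\end{align}
The mean of the last expression is $\varrho^j$, where $\varrho$ is the mean of $\sqrt f$ under $P_S\times P_Z$. Under this product law, $f$ is bounded and has mean one, so
\begin{align}
R(d)=\E{f\log f}\leq\E{(f-1)^2}\leq K\,\E{(\sqrt f-1)^2}=2K(1-\varrho).
\end{align}
Thus, $\varrho$ is bounded away from one and $\sum_j\E{-\log\zeta_j}\leq K$. This proves \eqref{eq:block-score}.

Let $\bar\imath(z)\triangleq\E{\log f(S,Z)\mid Z=z}$ and $h(v)\triangleq\max\{\sum_{i=1}^n\bar\imath(z_i),\frac{nR(d)}2\}$. The ranges required of $h$ and $F$ hold for large $B$. In the definition of $\Sigma$, the pairs $(S_i,z_i)$ of the main part are i.i.d.\ with distribution $P_SP_{Z|S}$. The differences $\log f(S_i,z_i)-\bar\imath(z_i)$ are bounded and centered, with variance $V(d)$. If $\chi$ is their sum, then
\begin{align}
\E{e^{|\chi|/B}}\leq2\exp\left\{\frac{nV(d)}{2B^2}+O\left(\frac n{B^3}\right)\right\}.
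\end{align}
The guard factors change $\log F$ by $O(J^2)=o(B)$. By Hoeffding's inequality, the event $\sum_i\bar\imath(z_i)<\frac{nR(d)}2$ contributes at most $\exp\{-\frac nK+\frac{Kn}B\}=o(1)$ to $\Sigma$. This proves \eqref{eq:block-spread}.
\end{IEEEproof}

\subsection{Delivering the Description}

The next lemma protects the earlier part of a description exponentially well, at no cost beyond the guard bits themselves.

\begin{lemma}\label{lem:deliver}
For every DMC with $C>0$, there is a constant $K_0$ with the following property. Let the encoder know a finite-valued variable $W$ and bits $\beta_1,\ldots,\beta_J$, and let both terminals know $T$. There is a VLF scheme with
\begin{align}
C\,\E\tau&\leq H(W\mid T)+J\log2+K_0, \label{eq:deliver-time}\\
\Prob{(\widehat W,\widehat\beta_{j+1},\ldots,\widehat\beta_J)\neq(W,\beta_{j+1},\ldots,\beta_J)}&\leq K_0e^{-j/K_0},\qquad 0\leq j\leq J. \label{eq:deliver-error}
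\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:deliver}.
\end{IEEEproof}

From now on, we set $J\triangleq\lceil K_0\log k\rceil$. The last lemma reduces all our achievability bounds to one inequality.

\begin{lemma}\label{lem:assemble}
Let $\Gamma_k=o(k)$. Suppose that, for every level in $\mc I$ and all large $k$, a fixed number $N_0$ of channel uses leaves the encoder with $(W,\beta)$ and both terminals with $T$, such that the following conditions hold.
\begin{enumerate}
\item The triple $(W,\beta,T)$ determines a reproduction $Z^k$, in which $\beta_j$ affects only $j$ letters.
\item With $f$ defined at that level,
\begin{align}
CN_0+H(W\mid T)+J\log2\leq\E{\log f(S^k,Z^k)}+\Gamma_k. \label{eq:assemble}
\end{align}
\end{enumerate}
Then $\Delta^*(k,d)\leq\Gamma_k+O(1)$ for every $d\in(d_1,d_2)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:assemble}.
\end{IEEEproof}

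\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

The lower bound is contained in \eqref{eq:kpv}. For the upper bound, we verify \eqref{eq:assemble} with $\Gamma_k=O(1)$ by making two selections. In the first, an uncoded part of the source is the carrier, and we select a codeword for the other part. In the second, that codeword's index is the carrier, and we select a refinement of the uncoded part.

Fix $d\in\mc I$, write $R=R(d)$, and take $P_X^*$ to be the distribution of $\phi(S^{n_*})$. For $y\in\mc Y$, define
\begin{align}
\mu_y(z)\triangleq\frac{P_Z^{\otimes n_*}(z)P_{Y|Z}(y|z)}{P_Y^*(y)},\qquad z\in\mc Z^{n_*}.
\end{align}
Averaging \eqref{eq:match} over $s$ shows that $\mu_y$ is a probability distribution. By \eqref{eq:rd-kkt}, condition \eqref{eq:match} reads
\begin{align}
\sum_z\mu_y(z)f(s,z)=\exp\{\imath(\phi(s);y)\}. \label{eq:refine}
\end{align}
The data-processing inequality also gives $C\leq n_*R$.

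Let $B\triangleq\lfloor\sqrt{\alpha k}\rfloor$, where $\alpha\triangleq\min\{\frac1{8n_*},\frac{R(d_2)}{10\log|\mc X|}\}$. Set aside $2n_*B^2$ source letters and divide them into groups $E_t,E'_t\in\mc S^{n_*}$, $t\in[B]^2$. The arrays $A_t=\phi(E_t)$ and $A'_t=\phi(E'_t)$ form a carrier $\bA$. The remaining letters, denoted by $\bm S$, define a target $F_0$ through Lemma~\ref{lem:block}, with $J$ guard bits and a main part of length $n\in[\frac k2,k]$. This target is independent of $\bA$ and has bounded spread.

\emph{First selection.} Apply Lemma~\ref{lem:select}(b), and let $M_0$ and $Y$ be the selected entry and the output block. With \eqref{eq:block-score}, we obtain guard bits $\beta$ and a reproduction $\bm Z$ of $\bm S$ such that
\begin{align}
CB^2+\E{\log\frac1{w_{M_0}}}+J\log2\leq\E{\log f(\bm S,\bm Z)}+\E{\imath(\bA[c_{M_0}];Y)}+K. \label{eq:first}
\end{align}
For large $k$, every level of this codebook is at least $\frac{kR}4-B^{3/2}\geq2B^2\log|\mc X|$.

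\emph{Second target.} Let $\widetilde E_t\in\{E_t,E'_t\}$ be the group used by $\bA[c_{M_0}]$ at position $t$, and let $\widetilde E'_t$ be the other group. A mark consists of words $z_t^y\sim\mu_y$, $y\in\mc Y$, and $z'_t\sim P_Z^{\otimes n_*}$ for each $t$, all independent under $\mu$. It reproduces $\widetilde E_t$ by $z_t^{Y_t}$ and $\widetilde E'_t$ by $z'_t$. Define
\begin{align}
F_1(v)\triangleq\prod_{t\in[B]^2}f(\widetilde E_t,z_t^{Y_t})\,f(\widetilde E'_t,z'_t)\exp\{-\imath(\phi(\widetilde E_t);Y_t)\},\qquad h\triangleq B^2(2n_*R-C). \label{eq:F1}
\end{align}
By \eqref{eq:refine}, each factor has mean one under $\mu$. Each factor has a bounded logarithm, and $h\geq B^2n_*R$. Hence, \eqref{eq:F1} defines a target of scale $B$ for large $k$.

We claim that its spread is bounded. Under the tilted distribution $\mu F_1$, the factors in \eqref{eq:F1} are conditionally independent, and the law of factor $t$ depends only on $(\widetilde E_t,\widetilde E'_t,Y_t)$. Recall the outputs $Y^\circ$ from the proof of Lemma~\ref{lem:select}. Outside the $B$ positions named by $c_{M_0}$,
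\begin{align}
(\widetilde E_t,\widetilde E'_t,Y_t)=(E_t,E'_t,Y_t^\circ).
\end{align}
Construct a reference sum in the same way as $\log F_1$, using the triples on the right at every position. The two sums can be coupled to differ in at most $B$ terms, and hence by at most $KB$.

The reference sum has $B^2$ bounded i.i.d.\ terms. In one term, $E_t$, $Y_t^\circ$, and the word that reproduces $E_t$ have joint distribution
\begin{align}
P_S^{\otimes n_*}(s)P_{\phi(s)}(y)\mu_y(z)f(s,z)e^{-\imath(\phi(s);y)}=P_S^{\otimes n_*}(s)P_{Z|S}^{\otimes n_*}(z|s)P_{Y|Z}(y|z).
\end{align}
The pair $(E'_t,z'_t)$ also follows the test channel. Each term therefore has mean $2n_*R-C$, so the reference sum has mean $h$. Hoeffding's lemma bounds the exponential moment of its deviation divided by $B$, which proves the claim.

\emph{Second selection.} Apply Lemma~\ref{lem:chain} with one stage and the target $F_1$. Let $\bm E$ denote the letters that were set aside, and let $\bm Z'$ be their reproduction by the selected mark. The exponential factors in \eqref{eq:F1} multiply to $\exp\{-\imath(\bA[c_{M_0}];Y)\}$. Therefore,
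\begin{align}
CB^2+H(W\mid T)\leq\E{\log\frac1{w_{M_0}}}+\E{\log f(\bm E,\bm Z')}-\E{\imath(\bA[c_{M_0}];Y)}+K. \label{eq:second}
\end{align}

The variable $W$ determines both selected entries, and $T$ contains $Y$. Hence, $(W,\beta,T)$ determines $Z^k=(\bm Z,\bm Z')$. Adding \eqref{eq:first} and \eqref{eq:second} gives
\begin{align}
2CB^2+H(W\mid T)+J\log2\leq\E{\log f(S^k,Z^k)}+K.
\end{align}
This is \eqref{eq:assemble} with $N_0=2B^2$ and bounded $\Gamma_k$. Lemma~\ref{lem:assemble} completes the proof.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof-general}

For part (a), apply Lemma~\ref{lem:block} to all $k$ letters, with $B=\lfloor\sqrt k\rfloor$ and $J$ guard bits. Select $M$ by Lemma~\ref{lem:select}(a). Let $W=M$, and let $T$ be the codebook. Since $H(W\mid T)\leq\E{-\log w_M}$, inequality \eqref{eq:assemble} holds with $N_0=0$ and $\Gamma_k=\frac12\log k+O(1)$. Lemma~\ref{lem:assemble} gives the result.

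For part (b), we have no uncoded carrier, so we use blocks of geometrically growing length. Fix a level in $\mc I$, write $R$ and $V$ for the corresponding quantities, and set $\theta\triangleq R/(5\gamma\log|\mc X|)\geq V$. For large $k$, choose an integer $I\leq\frac{\log k}{\log\gamma}$ and a real $x\in[\log^6k,(\gamma+1)\log^6k]$ such that
\begin{align}
x\sum_{i=0}^I\gamma^i=k-\frac{J(J+1)}2.
\end{align}
This is possible because consecutive partial sums of the geometric series have ratio at most $\gamma+1$. Let $n_i=\lfloor x\gamma^i\rfloor$ for $i\in[I]$, and let $n_0\in[x,x+I]$ absorb the rounding. Set $B_i=\lceil\sqrt{\theta n_i}\rceil$.

Lemma~\ref{lem:block} defines targets on disjoint source blocks with these parameters. Block $0$ has the $J$ guard bits, and the other blocks have none. The condition $J^2=o(B_0)$ holds because $B_0=\Theta(\log^3k)$. For large $k$, every spread is at most $4$. The levels of codebook $i-1$ are at least
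\begin{align}
\frac{n_{i-1}R}2-B_{i-1}^{3/2}=\left(\frac12-o(1)\right)n_{i-1}R,
\end{align}
whereas $2B_i^2\log|\mc X|=(\frac25+o(1))n_{i-1}R$. Thus, Lemma~\ref{lem:chain} applies.

Select $M_0$ by Lemma~\ref{lem:select}(a), and select the other entries by Lemma~\ref{lem:chain}. With \eqref{eq:block-score}, we obtain \eqref{eq:assemble} with $N_0=\sum_{i=1}^IB_i^2$ and
\begin{align}
\Gamma_k=(4\kappa+\log2)\frac{\log k}{\log\gamma}+O(\log\log k).
\end{align}
Lemma~\ref{lem:assemble} proves part (b) with $\kappa_1=4\kappa+\log2$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:proof-converse}

Let $\Xi\triangleq\Lambda-\log f(S^k,\widehat Z^k)$. The increments of $\Lambda$ are almost surely bounded and have conditional mean at most $C$ by \eqref{eq:kkt}. Optional stopping and \eqref{eq:lagrange} give
\begin{align}
\E\Xi\leq CN-kR(d). \label{eq:Xi}
\end{align}

Fix $U=u$, and consider a source block $s^k$ and a stopped output history $y^t$ of positive joint probability, with reproduction $z^k$. Their joint probability multiplied by $e^{-\Xi}$ equals
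\begin{align}
P_Y^{*\otimes t}(y^t)\prod_{i=1}^kP_S(s_i)f(s_i,z_i). \label{eq:change}
\end{align}
The stopped histories are prefix-free, so the first factors in \eqref{eq:change} sum to at most one. By \eqref{eq:rd-kkt}, the remaining product is a sub-probability measure on $s^k$. Hence, $\E{e^{-\Xi}}\leq1$, and the negative part of $\Xi$ has mean at most one.

After normalization, this product measure makes the variables $\log f(S_i,z_i)$ independent. Their distributions belong to a fixed finite family, and none is a point mass. For such a family, the Kolmogorov--Rogozin inequality~\cite{Rogozin} states that their sum falls in any interval of length $l$ with probability at most $K(1+l)/\sqrt k$.

Let $\mc A\triangleq\{|\Lambda-\widehat\Lambda|\leq a\}$ and $\eta\triangleq(1+a)/\sqrt k$. On $\mc A\cap\{j\leq\Xi<j+1\}$, the variable $\log f(S^k,\widehat Z^k)$ lies in an interval of length $2a+1$ determined by $(U,Y^\tau)$ and $j$. Therefore, \eqref{eq:change} gives
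\begin{align}
\Prob{\mc A,\ j\leq\Xi<j+1}\leq e^{j+1}\,\E{e^{-\Xi}1\{\mc A,\ j\leq\Xi<j+1\}}\leq K\eta e^{j+1}.
\end{align}
Summing over integers $j$ gives $\Prob{\mc A,\ \Xi\leq\log\frac1\eta-x}\leq Ke^{-x}$ for every $x\geq0$. Integration over $x$ yields
\begin{align}
\E{\Xi\,1\{\mc A\}}\geq\Prob{\mc A}\log\frac1\eta-K.
\end{align}
Since $\E{\Xi\,1\{\mc A^{\mr c}\}}\geq-1$, inequality \eqref{eq:Xi} proves \eqref{eq:converse}.
\hfill\IEEEQED

\section{Conclusion}\label{sec:conclusion}

For partially matched pairs with $C_1<\infty$ and a smooth, strictly convex rate-distortion function, VLF codes attain the Shannon limit up to a bounded number of channel uses. This closes the $O(\log k)$ gap of~\cite{KPV} for equiprobable bits over the BSC at every bit error rate up to the crossover probability. Neither the confirmation term of~\cite{Yavas} nor the $\frac12\log k$ term of lossy compression is present in this range. The latter term does remain over singular channels, so its removal depends on noise that the receiver cannot fully identify.

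We have not determined the redundancy of non-singular pairs that fail to be partially matched, including the BSC with $d>p$. For such pairs, Theorem~\ref{thm:general} gives only upper bounds. Our constants are not optimized, and the codebooks have exponential size. Finding the constant term in \eqref{eq:bsc}, and attaining bounded redundancy with efficient codes, are also open.

\appendices

\section{Proof of Lemma~\ref{lem:deliver}}\label{app:deliver}

Add independent uniform common random bits to $\beta$ modulo two, and let the decoder ignore them until it has made its decision. We may then assume that $\beta$ is uniform and independent of $(W,T)$. We condition on $T$ throughout. By merging equivalent inputs, we may also assume that distinct symbols in the support of $P_X^*$ have distinct output distributions. Let $a\triangleq\max_{x,y}\imath(x;y)>0$ and $\eta_0\triangleq\frac1{2|\mc X|}$.

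\emph{The scheme.} Divide $[0,1)$ into intervals whose lengths are the probabilities of the values of $W$. Halve each interval $J$ times, with $\beta_J$ selecting the first half and $\beta_1$ the last. The interval determined by $(W,\beta_{j+1},\ldots,\beta_J)$ is a \emph{$j$-cell}. It consists of $2^j$ equal $0$-cells. The encoder privately draws $\Theta$ uniformly from its $0$-cell, so $\Theta$ is uniform on $[0,1)$.

Let $\varphi\colon\mathbb R/\mathbb Z\to\mc X$ take each value $x$ on one arc of length $P_X^*(x)$. Let $U_1,U_2,\ldots$ be independent uniform shifts, and let $\Phi_t$ be the conditional distribution function of $\Theta$ given $\mc F_t\triangleq\sigma(U^t,Y^t)$. The encoder sends
\begin{align}
X_t=\varphi(\Phi_{t-1}(\Theta)+U_t).
\end{align}
The function $\Phi_{t-1}$ is continuous. Given $\mc F_{t-1}$ and $U_t$, the input therefore has distribution $P_X^*$ and the output has distribution $P_Y^*$. The decoder stops as soon as some $0$-cell has posterior mass at least $\eta_0$, and it decides on such a cell. For the analysis, we continue the process indefinitely.

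\emph{One-step bounds.} Fix $j$. Let $\rho_t$ be the posterior mass of the true $j$-cell, and let $O_t\triangleq(1-\rho_t)/\rho_t$. Write $\mathbb E'$ for expectation given $\mc F_{t-1}$ and this cell. At time $t$, the cell is mapped to a uniformly rotated arc of length $\rho_{t-1}$. We say that the cell is \emph{cut} if this arc contains a breakpoint of $\varphi$. This has conditional probability at most $|\mc X|\rho_{t-1}$.

Given also $U_t$, let $P_{\mr{in}}$ and $P_{\mr{out}}$ be the output distributions conditioned on $\Theta$ being inside and outside the cell. Bayes' rule gives
\begin{align}
\rho_t=\rho_{t-1}\frac{P_{\mr{in}}(Y_t)}{P_Y^*(Y_t)}\leq e^a\rho_{t-1}.
\end{align}
If the cell is not cut, then $P_{\mr{in}}=P_x$ for some $x$ in the support of $P_X^*$. Using \eqref{eq:kkt} and the fact that the chi-square divergence dominates the KL divergence, we obtain
\begin{align}
\mathbb E'\left[\log\frac{\rho_t}{\rho_{t-1}}\right]&\geq C(1-|\mc X|\rho_{t-1}), \label{eq:log-drift}\\
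\mathbb E'[\rho_t]&\geq\left(1+\frac C2\right)\rho_{t-1}\qquad\text{if }\rho_{t-1}\leq\eta_0. \label{eq:mass-drift}
\end{align}

There is also a channel-dependent $\theta\in(0,1)$ such that
\begin{align}
\mathbb E'\left[\sqrt{O_t}\right]\leq\theta\sqrt{O_{t-1}}. \label{eq:contract}
\end{align}
This is trivial if $\rho_{t-1}=1$. Otherwise, the ratio $\mathbb E'[\sqrt{O_t}]/\sqrt{O_{t-1}}$ is the average of $\sum_y\sqrt{P_{\mr{in}}(y)P_{\mr{out}}(y)}$ over the rotation. This average depends only on $\rho=\rho_{t-1}$ and is symmetric under $\rho\mapsto1-\rho$. We consider two ranges.
\begin{itemize}
\item If $\rho\leq\eta_0$, the cell is not cut with probability at least $\frac12$. Since $P_Y^*$ is a mixture of $P_{\mr{in}}$ and $P_{\mr{out}}$, the total variation distance between the latter two is then at least that between some $P_x$ and $P_Y^*$. This distance is positive because $D(P_x\|P_Y^*)=C$.
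\item On $[\eta_0,\frac12]$, the average is continuous in $\rho$. If it equaled one, then $P_{\mr{in}}=P_Y^*$ for every rotation. Differentiating in the rotation would give $P_{\varphi(u+\rho)}=P_{\varphi(u)}$ for almost every $u$. This is impossible because no proper arc is invariant under a nontrivial rotation.
\end{itemize}
Compactness now proves \eqref{eq:contract}.

For $\eta\leq\eta_0$, let $\sigma\triangleq\min\{t\geq0:\rho_t\geq\eta\}$. Summing \eqref{eq:mass-drift} up to $\min\{\sigma,n\}$ and letting $n\to\infty$ gives
\begin{align}
\E{\sum_{t<\sigma}\rho_t}\leq\frac{2e^a\eta}{C}. \label{eq:occupation}
\end{align}

\emph{Decoding time.} Let $\sigma_0$ be the first time at which the true $0$-cell has mass at least $\eta_0$. Then $\tau\leq\sigma_0$. Sum \eqref{eq:log-drift} for $j=0$ with the same truncation, and use \eqref{eq:occupation} and $\log\rho_t\leq0$. After averaging over $T$, we obtain
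\begin{align}
C\,\E{\sigma_0}\leq H(W\mid T)+J\log2+e^a,
\end{align}
which proves \eqref{eq:deliver-time}.

\emph{Error probability.} Let $\rho_t$ again refer to the true $j$-cell. Let $\widehat\rho$ be the terminal posterior mass of the $j$-cell that contains the decoded $0$-cell. The probability in \eqref{eq:deliver-error} is $\E{1-\widehat\rho}$. Given $\mc F_\tau$, the decoded $0$-cell is correct with probability at least $\eta_0$. When it is correct, we have $\tau=\sigma_0$ and $\widehat\rho=\rho_{\sigma_0}$. Hence,
\begin{align}
\E{1-\widehat\rho}\leq\frac1{\eta_0}\E{(1-\widehat\rho)1\{\text{the $0$-cell is correct}\}}\leq\frac1{\eta_0}\E{1-\rho_{\sigma_0}}. \label{eq:error-reduction}
\end{align}

Take $\eta\triangleq\theta^{j(\log2)/a}$, and define $\sigma$ as above. We may assume that $\eta\leq\eta_0$ and $2^{-j}<\eta_0$, since the finitely many other values of $j$ are covered by enlarging $K_0$. By \eqref{eq:occupation}, the true $j$-cell is cut at some time $t\leq\sigma$ with probability at most $K\eta$.

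If it is not cut, its $0$-cells retain equal masses, each at most $2^{-j}$, through time $\sigma$. A mass grows by a factor of at most $e^a$ per step. Therefore, $\sigma_0\geq\sigma+n_j$, where $n_j\triangleq\lceil(j\log2+\log\eta_0)/a\rceil$. Since $1-\rho_t\leq\sqrt{O_t}$ and $O_\sigma\leq\frac1\eta$, inequality \eqref{eq:contract} gives
\begin{align}
\E{1-\rho_{\sigma_0}}\leq K\eta+\sum_{n\geq n_j}\E{\sqrt{O_{\sigma+n}}}\leq K\eta+\frac{\theta^{n_j}}{(1-\theta)\sqrt\eta}\leq K\sqrt\eta.
\end{align}
Together with \eqref{eq:error-reduction}, this proves \eqref{eq:deliver-error}.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:assemble}}\label{app:assemble}

Fix a level $d'\in\mc I$. After the first $N_0$ channel uses, send $(W,\beta)$ by Lemma~\ref{lem:deliver}, and form $\widehat Z^k$ from $(\widehat W,\widehat\beta,T)$. By \eqref{eq:deliver-error} and the choice of $J$, the expected number of letters in which $\widehat Z^k$ differs from $Z^k$ is at most
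\begin{align}
kK_0e^{-J/K_0}+\sum_{j=1}^JjK_0e^{-(j-1)/K_0}\leq K.
\end{align}
Since $\log f$ is bounded, \eqref{eq:assemble}, \eqref{eq:deliver-time}, and \eqref{eq:lagrange} show that the complete code satisfies
\begin{align}
C\,\E\tau+\lambda_{d'}\E{\ms d(S^k,\widehat Z^k)}\leq k\left(R(d')+\lambda_{d'}d'\right)+\Gamma_k+K. \label{eq:lagrangian-code}
\end{align}

It remains to meet the distortion constraint exactly. Let $g(x)\triangleq CN^*(k,x)/k$ and $\epsilon_k\triangleq(\Gamma_k+K)/k=o(1)$. The function $g$ is convex, because common randomness can choose between two codes. It is finite for $x>d_{\min}$, and $g\geq R$ by the Shannon bound~\cite[Eq.~(70)]{KPV}. By \eqref{eq:lagrangian-code},
\begin{align}
\inf_x\left\{g(x)+\lambda_{d'}x\right\}\leq R(d')+\lambda_{d'}d'+\epsilon_k,\qquad d'\in\mc I. \label{eq:dual}
\end{align}

Fix $d\in(d_1,d_2)$, and let $-\lambda$ be a subgradient of $g$ at $d$. Suppose that $\lambda>\lambda_{d_1}$. Then the infimum in \eqref{eq:dual} for $d'=d_1$ can be restricted to $x\geq d$, so it is at least $R(d)+\lambda_{d_1}d$. By strict convexity, this exceeds $R(d_1)+\lambda_{d_1}d_1$ by a positive constant, which contradicts \eqref{eq:dual} for large $k$. The case $\lambda<\lambda_{d_2}$ is excluded in the same way.

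By continuity of $R'$, we thus have $\lambda=\lambda_{d'}$ for some $d'\in\mc I$. For this $d'$, the infimum in \eqref{eq:dual} is attained at $x=d$. Hence,
\begin{align}
g(d)+\lambda d\leq R(d')+\lambda d'+\epsilon_k\leq R(d)+\lambda d+\epsilon_k.
\end{align}
Multiplying by $k$ gives $\Delta^*(k,d)\leq\Gamma_k+K$.
\hfill\IEEEQED

\end{document}
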